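\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{Tr}

\title[Control representation of spreads with roll-over risk]{A direct proof of the stochastic control representation of spreads with roll-over risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fontana, Pavarana and Runggaldier represented the spot and forward spreads of a Markovian interest rate market as powers of the value functions of two control problems, one for a lender and one for a borrower. We give a direct proof of their result, with continuous coefficients and with controls in the weak formulation. It rests on one application of It\^o's formula and on conditioning at a fixed time. The difficult half of the dynamic programming principle is not needed, and no nonlinear PDE appears. We use only their hypotheses on the borrower's problem: smoothness of the value function, existence of optimal controls, admissibility of the candidate feedback and membership of a uniqueness class. The four corresponding hypotheses on the lender's problem can be dropped.
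\end{abstract}

\maketitle

\section{Introduction}

Since the global financial crisis, rates for lending over a fixed term have stayed apart from those obtained by compounding overnight loans. One explanation is roll-over risk: a borrower who keeps refinancing may be charged more than the risk-free rate, and a term loan insures against this (see \cite{BMSS23}). Fontana, Pavarana and Runggaldier \cite{FPR23} developed this idea within the benchmark approach of \cite{PH06}, where no risk-neutral probability is postulated.

Their main result \cite[Theorems 3.12 and 3.16]{FPR23} extends to spreads the control representation of bond prices in \cite{GR13}. In a Markovian market, the spot or forward spread is a function $s$ that solves a linear PDE, and the result reads
\begin{equation}\label{eq:main}
(z_-)^{1/\eta^-}=s=(z_+)^{1/\eta^+},\qquad 0<\eta^-<1<\eta^+.
\end{equation}
Here $z_-$ is the value of a maximization problem (the lender's) and $z_+$ that of a minimization problem (the borrower's). Four hypotheses are placed on each problem: the value function is smooth, optimal controls exist, a candidate feedback is admissible, and the relevant power of the value function lies in a uniqueness class for the PDE.

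The proof in \cite{FPR23} invokes the martingale property of the value process along an optimal control. It then substitutes the candidate feedback for that control and linearizes the resulting Hamilton--Jacobi--Bellman equation. The usual justification of the first two steps needs both inequalities of the dynamic programming principle. One is obtained by conditioning. The other is the difficult one, since controls chosen at different starting points must be glued together measurably (see the discussion in \cite{CTT16}).

Our first contribution is a proof of \eqref{eq:main} that needs only the conditioning inequality, which we prove. After a rescaling of the control, the four problems of \cite{FPR23} (lender and borrower, spot and forward) take a single form, and one identity expresses their payoffs through the \emph{linear} operator. Conditioning shows that $(z_+)^{1/\eta^+}$ satisfies the linear PDE as an inequality. Inserting the candidate feedback turns the inequality into an equality. A change of measure then gives the lender's value, with no optimality principle at all.

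Our second contribution is a shorter list of assumptions. The four hypotheses on the borrower's problem imply \eqref{eq:main} for every $\eta^-\in(0,1)$, with $z_-$ defined as a supremum. Throughout, coefficients are continuous and controls are functionals of the state path with a unique weak solution. These conventions make precise the setting of \cite{FPR23}, and no growth, boundedness or ellipticity condition is added.

The ingredients have a long history. The power transformation is taken from \cite{FPR23}, where it is traced to \cite{DR93}; see also \cite{Zar01,BWK10,DT11}. Completing the square is the classical verification technique (see \cite{FS06}), and the conditioning lemma is a simple case of the pseudo-Markov property studied in \cite{CTT16}. A different route to formulas of the type \eqref{eq:main} goes through H\"older's inequality or R\'enyi divergence, as in \cite{Teh04,ACD15,KTF26}. The closest recent result is \cite[Theorem 2.4]{CHK26}. It gives a formula of the lender's type for general non-negative functionals of SDEs with locally Lipschitz coefficients of linear growth, by convex duality, viscosity solutions and dynamic programming. Remark \ref{rem:holder} shows that the analogous unconditional formula is false for the borrower in the present setting. What we add is the way the classical ingredients are combined, in particular the passage from the borrower's problem to the lender's.

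Section \ref{sec:setup} recalls the model and the control problems. Section \ref{sec:control} contains the proof, and Section \ref{sec:conclusions} concludes. Results of \cite{FPR23} are numbered as in the second arXiv version, and none of them is used in our proofs.

\section{A Markovian market with roll-over risk}\label{sec:setup}

Section \ref{sec:spreads} introduces a notation that covers spot and forward spreads at once, and Section \ref{sec:problems} does the same for the lender and the borrower.

\subsection{Setting and PDE characterization of spreads}\label{sec:spreads}

Fix a maturity $T>0$. The market is driven by a factor process with values in $D\subseteq\R^n$,
\begin{equation}\label{eq:X}
\ud X_r=f(r,X_r)\ud r+g(r,X_r)\ud W_r,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. The funding-liquidity spread, the growth-optimal portfolio and the benchmarked $T$-bond are given by functions $\varphi$, $v^*$ and $\hat p^T$ of time and the factor. We write $\cC^{1,2}$ for $\cC^{1,2}([0,T]\times D)$. The functions $v^*$ and $\hat p^T$ are strictly positive and of class $\cC^{1,2}$. We denote by $s^T$ the spot spread for maturity $T$ and by $s^{T,\delta}$ the forward spread for tenor $\delta$, and we set
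\[
\begin{array}{l|cccc}
 & s & \lambda & q & \psi\\ \hline
\text{spot} & s^T & -g^\top\nabla_x\log v^* & \varphi & 1\\
\text{forward} & s^{T,\delta} & g^\top\nabla_x\log\hat p^T & 0 & s^{T+\delta}(T,\cdot)
\end{array}
\]
With $b:=f+g\lambda$ and with $Hw$ denoting the Hessian, let
\[
\cL w:=\partial_tw+b^\top\nabla_xw+\tfrac12\tr(g^\top Hw\,g)+qw .
\]
In both cases the equation for the spread in \cite{FPR23} is
\begin{equation}\label{eq:PDE}
\cL w=0\ \text{ on }[0,T)\times D,\qquad w(T,\cdot)=\psi .
\end{equation}
It is a hypothesis of \cite[Theorems 3.12 and 3.16]{FPR23} that $s$ is the only solution of \eqref{eq:PDE} in a given class of functions $\cC_{\rm un}$. From now on we use only the following properties of the model.

\begin{ass}\label{ass:standing}
The functions $f,g,\lambda,q,\psi$ are continuous and $\psi>0$. From every $(t,x)\in[0,T]\times D$, equation \eqref{eq:X} has a unique strong solution in $D$. As usual, uniqueness includes solutions defined only up to a stopping time.
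\end{ass}

Continuity is tacit in \cite{FPR23}, where pointwise PDEs are deduced from almost sure identities. Positivity of $\psi$ is needed there for the objective functionals to be defined.

For a starting time $t$ and a Brownian motion $B$, we write
\[
\cE(h\cdot B)_r:=\exp\Bigl(\int_t^rh^\top\ud B-\frac12\int_t^r\|h\|^2\Bigr),\qquad r\in[t,T].
\]
This process is a positive supermartingale whenever $\int_t^T\|h\|^2<\infty$ a.s. If $\int_t^T\|h\|^2$ is bounded by a constant, then $\cE(h\cdot B)_T$ has mean one. When it has mean one, $B-\int_t^\cdot h$ is a Brownian motion under the probability with this density (Girsanov's theorem; see \cite[Section 3.5]{KS91}). Integrals without a differential are taken with respect to time.

\subsection{The control problems}\label{sec:problems}

Let $\eta\in\R\setminus\{0,1\}$ and $\kappa:=\sqrt{|1-\eta|/|\eta|}$. The problems of \cite{FPR23}, started at $(t,x)$, have dynamics and objective
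\[
\ud Y=(b\pm\kappa gu)\ud r+g\ud B,\qquad
E\Bigl[\psi(Y_T)^\eta\exp\int_t^T\bigl(\eta q\mp\tfrac12\|u\|^2\bigr)\Bigr].
\]
Here and below, functions of time and space are evaluated at $(r,Y_r)$. The lender has $\eta=\eta^-\in(0,1)$, takes the upper signs and maximizes. The borrower has $\eta=\eta^+>1$, takes the lower signs and minimizes. We also allow $\eta^+<0$, as in \cite[Remark 3.14]{FPR23}. For a value function $z$, the candidate feedback is $u^*=\kappa g^\top\nabla_xz/z$.

The substitution $u=\kappa\eta a$ removes the distinction between the signs. In all cases it gives
\begin{gather}
\ud Y=\bigl(b+(1-\eta)ga\bigr)\ud r+g\ud B,\qquad Y_t=x,\label{eq:Y}\\
J_\eta(a):=E\Bigl[\psi(Y_T)^\eta\exp\Bigl(\eta\int_t^T\bigl(q+\tfrac{\eta-1}{2}\|a\|^2\bigr)\Bigr)\Bigr],\label{eq:J}
\end{gather}
and the candidate feedback becomes $a=g^\top\nabla_x\log z^{1/\eta}$.

\begin{defn}\label{def:adm}
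A \emph{control} at $(t,x)$ is a progressively measurable $\R^d$-valued functional $a$ of the path of $Y$. It is \emph{admissible} if \eqref{eq:Y} has a $D$-valued weak solution, unique in law, and $J_\eta(a)<\infty$. Over admissible controls, we set $z_-(t,x):=\sup_aJ_{\eta^-}(a)$ and $z_+(t,x):=\inf_aJ_{\eta^+}(a)$.
\end{defn}

This is the admissibility requirement of \cite[Section 3.3]{FPR23}. The next lemma is a standard consequence of Girsanov's theorem (compare \cite[Proposition 5.3.10]{KS91}). Its role is to spare us from checking the uniqueness clause.

\begin{lem}\label{lem:unique}
Consider a weak solution of \eqref{eq:Y} along which $\int_t^T\|a\|^2<\infty$ a.s. and the expectation \eqref{eq:J} is finite. Then $a$ coincides along this solution with an admissible control.
\end{lem}
\begin{proof}
Replace $a_r$ by $0$ whenever $\int_t^r\|a\|^2=\infty$, which does not affect the given solution. The drift in \eqref{eq:Y} is $f+gh$ with $h:=\lambda+(1-\eta)a$, and $r\mapsto\int_t^r\|h\|^2\in[0,\infty]$ is now continuous on every path. Let $\rho_k$ be the first time it reaches $k$, capped at $T$.

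Take any weak solution $(\bQ,B,Y)$. Under the probability with density $\cE(-h\cdot B)_{\rho_k}$, the process $W:=B+\int_t^{\cdot\wedge\rho_k}h$ is a Brownian motion and $Y$ solves \eqref{eq:X} up to $\rho_k$. So $Y$ agrees up to $\rho_k$ with the strong solution $X$, and for every Borel set $A$ of paths
\begin{equation}\label{eq:law}
\bQ(Y\in A,\ \rho_k=T)=E\bigl[\cE(h(X)\cdot W)_{\rho_k(X)}\,;\ X\in A,\ \rho_k(X)=T\bigr].
\end{equation}
The right-hand side does not depend on the solution. Since $\bQ(\rho_k=T)\to1$ for the given solution, the same holds for every solution, and \eqref{eq:law} determines the law of $Y$.
\end{proof}

\section{Stochastic control representations of spot and forward spreads}\label{sec:control}

We prove an identity and an inequality in Section \ref{sec:prelim} and combine them in Section \ref{sec:theorem}. Assumption \ref{ass:standing} is in force throughout.

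\subsection{Two preliminary results}\label{sec:prelim}

Let $w\in\cC^{1,2}$ be strictly positive with $w(T,\cdot)=\psi$, and put $\sigma:=g^\top\nabla_x\log w$. Along a weak solution of \eqref{eq:Y}, define
\[
M_r:=w(r,Y_r)^\eta\exp\Bigl(\eta\int_t^r\bigl(q+\tfrac{\eta-1}{2}\|a\|^2\bigr)\Bigr),
\qquad\text{so that }E[M_T]=J_\eta(a).
\]

\begin{lem}\label{lem:identity}
For all $r\in[t,T]$,
\begin{equation}\label{eq:identity}
M_r=w(t,x)^\eta\;\cE(\eta\sigma\cdot B)_r\;
\exp\int_t^r\Bigl(\frac{\eta\cL w}{w}+\frac{\eta(\eta-1)}{2}\|a-\sigma\|^2\Bigr).
\end{equation}
\end{lem}
\begin{proof}
By It\^o's formula,
\[
\ud\log w=\Bigl(\frac{\cL w}{w}-q-\frac12\|\sigma\|^2+(1-\eta)\sigma^\top a\Bigr)\ud r+\sigma^\top\ud B .
\]
Add $(q+\frac{\eta-1}{2}\|a\|^2)\ud r$ to both sides and use
\[
\tfrac{\eta-1}{2}\|a\|^2+(1-\eta)\sigma^\top a-\tfrac12\|\sigma\|^2
=\tfrac{\eta-1}{2}\|a-\sigma\|^2-\tfrac\eta2\|\sigma\|^2 .
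\]
Multiplying by $\eta$, integrating and exponentiating gives \eqref{eq:identity}. On the event $\int_t^r\|a\|^2=\infty$, both sides equal $0$ if $\eta\in(0,1)$ and $+\infty$ otherwise.
\end{proof}

The second result says that, at any time, the borrower's expected remaining cost is at least the value of the problem started afresh.

\begin{lem}\label{lem:cond}
Let $\eta=\eta^+$ and suppose that $w^\eta=z_+$. For every admissible $a$ and every stopping time $\tau\in[t,T]$ of the natural filtration of $Y$, we have $E[M_\tau]\le J_\eta(a)$.
\end{lem}
\begin{proof}
Realize the solution on the canonical space of $(Y,B)$, with natural filtration $(\cG_r)$. Fix $r$ and let $\bQ_\omega$ be a regular conditional probability given $\cG_r$. For almost every $\omega$, the following holds under $\bQ_\omega$. The path up to time $r$ is that of $\omega$. The process $B-B_r$ is a Brownian motion on $[r,T]$, since its increments after any time $r'\ge r$ are independent of $\cG_{r'}\supseteq\cG_r$. Equation \eqref{eq:Y} holds on $[r,T]$, since the stochastic integral of the continuous process $g(\cdot,Y)$ is the almost sure limit of a fixed sequence of Riemann sums.

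We thus have a weak solution started at $(r,Y_r(\omega))$, for the control $a$ with its past frozen at $\omega$. Its cost is finite for almost every $\omega$. As $\eta(\eta-1)>0$, this forces $\int_r^T\|a\|^2<\infty$ a.s. By Lemma \ref{lem:unique}, the cost is therefore at least $z_+(r,Y_r(\omega))$. In other words, $M_r\le E[M_T\mid\cG_r]$.

It follows that $E[M_\tau]\le E[M_T]$ when $\tau$ takes finitely many values. For general $\tau$, approximate from above and use the continuity of $M$ and Fatou's lemma.
\end{proof}

\subsection{The representation theorem}\label{sec:theorem}

The following statement contains Theorems 3.12 and 3.16 of \cite{FPR23}, which correspond to the two rows of the table in Section \ref{sec:spreads}.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass:standing} hold and let $\eta^+\in\R\setminus[0,1]$. Suppose that $z_+\in\cC^{1,2}$ and that, from every starting point, the borrower's problem has an optimal control and its candidate feedback is admissible. Then $w:=(z_+)^{1/\eta^+}$ solves \eqref{eq:PDE}, the candidate feedback is optimal, and $z_-=w^{\eta^-}$ for every $\eta^-\in(0,1)$.

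In particular, if $w\in\cC_{\rm un}$ and $s$ is the only solution of \eqref{eq:PDE} in $\cC_{\rm un}$, then
\[
\bigl(z_-(t,x)\bigr)^{1/\eta^-}=s(t,x)=\bigl(z_+(t,x)\bigr)^{1/\eta^+}
\qquad\text{for all }(t,x)\in[0,T]\times D .
\]
\end{thm}
\begin{proof}
Write $\eta:=\eta^+$ and $\beta:=\eta^-$, so that $\eta(\eta-1)>0>\beta(\beta-1)$. Since the infimum is attained, $z_+>0$. Hence $w\in\cC^{1,2}$ is strictly positive, $w(T,\cdot)=\psi$, and the candidate feedback is $a=\sigma$. All claims are immediate at time $T$, so fix $(t,x)$ with $t<T$. For a solution of the borrower's equation, put $Z:=\cE(\eta\sigma\cdot B)$.

\smallskip
\emph{Step 1: $\eta\cL w\le0$.}
Suppose that $\eta\cL w(t,x)>0$ and take an optimal control $a$. Let $\tau$ be the first time $r$ at which $\cL w(r,Y_r)=0$ or $\int_t^r\|\sigma\|^2=1$, capped at $T$. Then $\tau>t$ and $E[Z_\tau]=1$, while \eqref{eq:identity} gives $M_\tau>z_+(t,x)Z_\tau$. Hence $E[M_\tau]>z_+(t,x)=J_\eta(a)$, contradicting Lemma \ref{lem:cond}. As the starting point was arbitrary, $\eta\cL w\le0$ on $[0,T)\times D$.

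\smallskip
\emph{Step 2: $\cL w=0$.}
Let $(\bQ,B,Y)$ be the solution for the admissible control $a=\sigma$. By \eqref{eq:identity} and Step 1,
\[
z_+(t,x)\le J_\eta(\sigma)
=z_+(t,x)\,E^{\bQ}\Bigl[Z_T\exp\int_t^T\frac{\eta\cL w}{w}\Bigr]
\le z_+(t,x)\,E^{\bQ}[Z_T]\le z_+(t,x).
\]
Equality holds throughout. So $\sigma$ is optimal, $E^{\bQ}[Z_T]=1$, and the continuous function $r\mapsto\cL w(r,Y_r)$ vanishes a.s. In particular, $\cL w(t,x)=0$. Thus $w$ solves \eqref{eq:PDE}.

\smallskip
\emph{Step 3: $z_-=w^\beta$.}
Since $\cL w=0$, identity \eqref{eq:identity} with exponent $\beta$ gives
\begin{equation}\label{eq:upper}
J_\beta(a)\le w(t,x)^\beta
\end{equation}
along every weak solution of the lender's equation. For the converse, keep the solution $(\bQ,B,Y)$ of Step 2, whose drift is $b+(1-\eta)g\sigma$. Let $\tau_k$ be the first time $\int_t^\cdot\|\sigma\|^2$ reaches $k$, capped at $T$, and define
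\[
\frac{\ud\bQ_k}{\ud\bQ}:=\cE\bigl((\eta-\beta)\sigma\cdot B\bigr)_{\tau_k},
\qquad B^k:=B-(\eta-\beta)\int_t^{\cdot\wedge\tau_k}\sigma .
\]
By Girsanov's theorem, $(\bQ_k,B^k,Y)$ solves the lender's equation for the control equal to $\sigma$ up to $\tau_k$ and to $\frac{1-\eta}{1-\beta}\sigma$ afterwards. This control is admissible by \eqref{eq:upper} and Lemma \ref{lem:unique}. On $\{\tau_k=T\}$, its payoff is $w(t,x)^\beta\cE(\beta\sigma\cdot B^k)_T$ by \eqref{eq:identity}, and adding exponents gives
\[
\cE\bigl((\eta-\beta)\sigma\cdot B\bigr)_T\;\cE(\beta\sigma\cdot B^k)_T=Z_T .
\]
The payoff is non-negative elsewhere, so
\[
z_-(t,x)\ge w(t,x)^\beta\,E^{\bQ}[Z_T\,;\,\tau_k=T].
\]
As $k\to\infty$, the last expectation increases to $E^{\bQ}[Z_T]=1$. Hence $z_-=w^\beta$.

\smallskip
Finally, if $w\in\cC_{\rm un}$, then $w=s$ by uniqueness.
\end{proof}

This completes the proof of \eqref{eq:main}. The argument also reveals which solution of \eqref{eq:PDE} is being represented, whatever the class $\cC_{\rm un}$.

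\begin{cor}\label{cor:fair}
Under the hypotheses of Theorem \ref{thm:main}, $w$ is the smallest strictly positive $\cC^{1,2}$ solution of \eqref{eq:PDE}, and
\begin{equation}\label{eq:fair}
w(t,x)=E_{t,x}\Bigl[\cE(\lambda\cdot W)_T\;e^{\int_t^Tq}\;\psi(X_T)\Bigr],
\end{equation}
where $\lambda$ and $q$ are evaluated along $X$.
\end{cor}
\begin{proof}
The bound \eqref{eq:upper} holds with any such solution in place of $w$, and $z_-=w^\beta$. This gives minimality. Under the probability with density $Z_T$ with respect to the measure $\bQ$ of Step 2, $Y$ has drift $f+g(\lambda+\sigma)$. Formula \eqref{eq:law} with $h=\lambda+\sigma$ and $k\to\infty$ then shows that $\cE((\lambda+\sigma)\cdot W)_T$ has mean one. By It\^o's formula and $\cL w=0$, this random variable is the integrand in \eqref{eq:fair} divided by $w(t,x)$.
\end{proof}

In the spot case, \eqref{eq:fair} is the real-world price of the rolled-over loan. The hypotheses of \cite[Theorem 3.12]{FPR23} therefore force the spot spread to be fairly priced.

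\begin{rem}[The borrower's hypotheses cannot all be dropped]\label{rem:holder}
The variational formulas quoted in the introduction might suggest that $(z_+)^{1/\eta^+}$ always equals the right-hand side of \eqref{eq:fair}. This is false. In the spot case, let $X$ be a three-dimensional Bessel process, so that $D=(0,\infty)$, $f(t,x)=1/x$ and $g=1$. Take $v^*(t,x)=x/x_0$, zero interest rate and $\varphi=0$. For $t<T$, the expectation in \eqref{eq:fair} is $E_{t,x}[x/X_T]<1$. On the other hand, every control costs the borrower at least $1$, so $(z_+)^{1/\eta^+}\ge1$ for $\eta^+>1$.
\end{rem}

\begin{rem}[A wider class of controls]
Theorem \ref{thm:main} also holds if a control may be any progressively measurable process on the stochastic basis of a weak solution, with no uniqueness requirement. Lemma \ref{lem:unique} is then not needed for the theorem. In the proof of Lemma \ref{lem:cond}, one adds $\int_t^\cdot a$ to the canonical process.
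\end{rem}

\section{Conclusions}\label{sec:conclusions}

The control representations of spot and forward spreads follow from the identity \eqref{eq:identity}, the conditioning inequality and a change of measure. They hold as soon as the borrower's problem satisfies the hypotheses of \cite{FPR23}. Since the theorems of that paper assume these hypotheses for both agents, they are recovered in full. We have not examined what the lender's hypotheses alone imply. As in \cite{FPR23}, the borrower's hypotheses remain to be verified in each specific model, and general conditions on the coefficients that guarantee them would be useful.

\end{document}
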